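# Classification of finite-dimensional filters for continuous-discrete systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal control input of the continuous-discrete feedback particle filter (FPF) is determined by the posterior density. It can be generated exactly with bounded memory when this density depends on the observations through a bounded number of statistics. We determine all smooth systems $dX_t=a(X_t)dt+dB_t$, $Y_n=h(X_{t_n})+W_n$ on $\mathbb R^d$ that have this property for all priors and observation times, with no restriction on dimension or rank. They are exactly the systems for which the iterated commutators of the generator with $h$ span a finite-dimensional space whose commutators are constants. We give a normal form, an exact recursive filter and its minimal dimension. There is a gap: either $2d$ linear statistics always suffice, or $n$ observations require at least $n$ statistics in the worst case, for every $n$. We also prove that a non-affine sensor admits no finite-dimensional filter for any drift and any single prior.

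**Keywords:** Optimal filtering; feedback particle filter; continuous-discrete system; finite-dimensional filter; estimation algebra

## 1. Introduction

A filter turns a growing record of noisy observations into the conditional distribution of a hidden state. To be exact and to run indefinitely in real time, it has to compress that record into a fixed number of variables. The Kalman filter does this for linear Gaussian systems. Nonlinear examples were found by Beneš (1981) and Yau (1994) for continuous observations, and by Daum (1986) for discrete ones.

Brockett and Clark (1980) and Mitter (1979) related such filters to a Lie algebra of differential operators, the estimation algebra. Brockett (1984) asked for a classification of the finite-dimensional ones, and Mitter conjectured that they force the sensor to be affine. For continuous observations the classification is known under a maximal rank condition (Yau & Hu, 2005) and in dimension two (Wu & Yau, 2006), with partial results for nonmaximal rank (Shi & Yau, 2017). Nonexistence theorems are due to Hazewinkel et al. (1983), Chaleyat-Maurel and Michel (1984), Ocone and Pardoux (1989) and, on closed manifolds, Kang et al. (2024). For discrete observations there are abstract conditions involving exponential families (Sawitzki, 1981; Ferrante & Runggaldier, 1990). We know of no classification in terms of the drift and the sensor.

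The same question arises for the continuous-discrete FPF of Yang et al. (2014). Chen et al. (2022) bound its error by a Monte Carlo term and a term measuring the numerical error of the control input. The second term disappears when the input is computed exactly, and their example is the linear Gaussian system. In general the input solves a Poisson equation whose coefficient is the posterior density, and it is approximated numerically (see, e.g., Wang et al., 2026).

We therefore ask: **for which continuous-discrete systems does the posterior depend on the observations through a bounded number of statistics?** Theorem 3.1 answers this for every smooth drift and sensor in every dimension, when the bound is to hold for all priors and observation times. Theorem 3.2 proves the analogue of Mitter's conjecture assuming a filter for just one prior. Theorem 3.3 treats one prior and one fixed sequence of observation times, for bounded sensors.

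Two observations drive the proof.

1. The FPF performs the Bayes update in a pseudo-time during which the signal is frozen. This separates $|h|^2$ from the generator, whereas continuous observations only involve a fixed combination of the two. We show that the resulting larger algebra exactly governs the existence of a filter.
2. The new generator is a sum of squares of the other generators $h_j$, and automorphisms preserve this relation. Sums of squares of real differential operators admit no cancellation. This forces the commutators to be constants, without any rank condition.

**Notations.** $\mathcal D$ is the algebra of differential operators on $\mathbb R^d$ with smooth real coefficients, and functions are identified with multiplication operators. We write $\operatorname{ad}A\,(B)=[A,B]=AB-BA$ and $(\mu,\phi)=\int\phi\,d\mu$. A *Killing field* is a vector field with $Dv+Dv^T=0$, that is, $v(x)=Rx+c$ with $R$ skew-symmetric.

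Section 2 defines the dimension of a filter and the estimation algebra. Section 3 states the results, and Section 4 proves the main theorem. Examples are given in Section 5 and conclusions in Section 6. The other two theorems are proved in the appendices.

## 2. Preliminary

We consider the system

$$dX_t=a(X_t)\,dt+dB_t,\qquad Y_n=h(X_{t_n})+W_n. \tag{1}$$

Here $a:\mathbb R^d\to\mathbb R^d$ and $h:\mathbb R^d\to\mathbb R^m$ are smooth, and $X$ does not explode. The initial state $X_0\sim\mu$, the standard Brownian motion $B$ and the standard Gaussian vectors $W_n$ are independent. A *schedule* is a sequence $\mathbf t=(t_1,\dots,t_n)$ with $0=t_0<t_1<\dots<t_n$. Its gaps are $s_i=t_i-t_{i-1}$.

### 2.1 The posterior and the feedback particle filter

Let $P_s$ be the transition semigroup of $X$, and put

$$\mathscr L=\tfrac12\Delta+a\cdot\nabla,\qquad q=\tfrac12|h|^2,\qquad g_y=e^{y\cdot h-q}.$$

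The function $g_y$ and its derivatives in $y$ are bounded in $x$, locally uniformly in $y$. Given observations $y=(y_1,\dots,y_n)$, the posterior at time $t_n$ is

$$(\pi_n(y),\phi)=\frac{(\mu,\Gamma_n(y)\phi)}{(\mu,\Gamma_n(y)1)},\qquad \Gamma_n(y)=P_{s_1}g_{y_1}\cdots P_{s_n}g_{y_n}. \tag{2}$$

The FPF moves its particles along the densities

$$\rho_n(\cdot,\lambda)\propto e^{\lambda(Y_n\cdot h-q)}\,(\pi_{n-1}P_{s_n}),\qquad 0\le\lambda\le1. \tag{3}$$

The columns of its $d\times m$ gain matrix $K$ satisfy

$$\nabla\cdot(\rho_nK_j)=-(h_j-\hat h_j)\rho_n,\qquad \hat h=\int h\rho_n\,dx. \tag{4}$$

### 2.2 Dimension of a filter

**Definition 2.1.** Let $r(\mu,\mathbf t)$ be the least $r$ for which there is a continuous map $S:\mathbb R^{nm}\to\mathbb R^r$ such that $\pi_n(y)$ is a function of $S(y)$. Let $r_n$ be the maximum of $r(\mu,\mathbf t)$ over all priors and all schedules of length $n$.

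The statistic $S$ may depend on the prior and the schedule, and it need not be recursive. Lower bounds on $r(\mu,\mathbf t)$ therefore apply to every exact recursive filter with continuous update maps, whatever it computes off-line.

**Lemma 2.1.** *If, at some $y$, the measure $\mu\Gamma_n(y)$ and its first partial derivatives span a space of dimension $R$, then $r(\mu,\mathbf t)\ge R-1$.*

**Proof.** The derivatives of the normalized measure $\pi_n$ span a space of dimension $R-1$. Choose $R-1$ coordinates of $y$ and $R-1$ test functions with nonzero Jacobian. By the inverse function theorem, $\pi_n$ is injective on a ball of dimension $R-1$, and hence so is $S$. Invariance of domain gives the claim. ■

### 2.3 The estimation algebra

Prediction is generated by $\mathscr L$, and the pseudo-time flow (3) by $Y_n\cdot h-q$. Accordingly we define three subspaces of $\mathcal D$.

- $\mathcal E$ is the Lie algebra generated by $1,\mathscr L,h_1,\dots,h_m,q$.
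- $\mathcal I$ is the ideal of $\mathcal E$ generated by $1,h_1,\dots,h_m$. Equivalently, it is the smallest space containing these functions and invariant under $\operatorname{ad}\mathscr L$, $\operatorname{ad}q$ and all $\operatorname{ad}h_j$.
- $\mathcal H=\operatorname{span}\{1,\ (\operatorname{ad}\mathscr L)^ih_j:\ i\ge0,\ 1\le j\le m\}$.

Thus $\mathcal H\subset\mathcal I\subset\mathcal E$. Up to taking adjoints, the classical estimation algebra is the subalgebra generated by $\mathscr L-q$ and the $h_j$.

## 3. The classification

### 3.1 Normal form

**Definition 3.1.** The system has *normal form* if there are orthonormal coordinates $x=(w,z)\in\mathbb R^k\times\mathbb R^{d-k}$ and a smooth function $\varphi$ such that $h$ is an affine function of $w$ and

$$e^{\varphi}\mathscr Le^{-\varphi}=\tfrac12\Delta_w+Aw\cdot\nabla_w-V(w)+\sum_{\alpha=1}^l(Cw)_\alpha J_\alpha+\mathscr L_z, \tag{5}$$

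where:

- $A$ and $C$ are constant matrices, $A$ is skew-symmetric, and $V$ is a polynomial of degree at most two;
- $\mathscr L_z=\frac12\Delta_z+b(z)\cdot\nabla_z-U(z)$;
- $J_\alpha=v_\alpha(z)\cdot\nabla_z+u_\alpha(z)$, the $v_\alpha$ are linearly independent Killing fields, and

$$[J_\alpha,J_\beta]\in\mathbb R,\qquad[\mathscr L_z,J_\alpha]\in\operatorname{span}\{1,J_1,\dots,J_l\}. \tag{6}$$

In words, up to the gauge transformation $e^\varphi$, the sensor sees a linear system with a quadratic potential. The rest of the state may be nonlinear. It interacts with the linear system only through commuting rigid motions that are symmetries in the sense of (6). When $l=0$, the coefficients $b$ and $U$ are unrestricted by (6).

### 3.2 Main results

Let $B=v\cdot\nabla+u$, where $v$ is a Killing field with flow $\Phi_s$. Its exponential is a rigid motion combined with a positive weight:

$$e^Bf(x)=\exp\Big(\int_0^1u(\Phi_sx)\,ds\Big)f(\Phi_1x). \tag{7}$$

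**Theorem 3.1 (Main Theorem).** *The following are equivalent.*

*(a) $\sup_nr_n<\infty$.*

*(b) $r_n<n$ for some $n\ge1$.*

*(c) $\mathcal E$ is finite-dimensional.*

*(d) $\mathcal H$ is finite-dimensional and $[\mathcal H,\mathcal H]\subset\mathbb R$.*

*(e) The system has normal form.*

*If they hold, every element of $\mathcal H$ has the form $v\cdot\nabla+u$ with $v$ a Killing field, and*

$$\sup_nr_n=\dim\mathcal H-1\le2d. \tag{8}$$

*A filter of this dimension is given by the linear recursion in $\mathcal H/\mathbb R$*

$$\xi_0=0,\qquad\xi_n=e^{\operatorname{ad}q}\,e^{-s_n\operatorname{ad}\mathscr L}\,\xi_{n-1}+Y_n\cdot h, \tag{9}$$

*together with the formula, valid for every prior,*

$$(\pi_n,\phi)=\frac{(\pi_n^0,e^{\xi_n}\phi)}{(\pi_n^0,e^{\xi_n}1)}. \tag{10}$$

*Here $\pi_n^0=\pi_n(0,\dots,0)$ does not depend on the observations.*

For a scalar sensor we always have $r_n\le n$. Outside the normal form, therefore, $r_n=n$: in the worst case not one number of the record can be saved.

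The bound $r_n\ge n$ does not rest on exceptional priors. It comes from the nonvanishing of a determinant that is a continuous polynomial in $\mu$. For the schedule produced by the proof, it therefore holds on a set of priors that is open and dense in total variation. For nonlinear sensors no prior is exceptional.

**Theorem 3.2.** *If $h$ is not affine, then $r(\mu,\mathbf t)$ is unbounded over schedules $\mathbf t$, for every drift and every prior $\mu$.*

The next result includes the uniform sampling $t_n=n\Delta t$ used by Chen et al. (2022).

**Theorem 3.3.** *If $a$ is globally Lipschitz and $h$ is bounded and nonconstant, then $r(\mu,\mathbf t)\ge n$ for every prior and every schedule of length $n$.*

**Corollary 3.1.** *(i) For a system in normal form, the densities (3), and hence the optimal control input of the FPF whenever it exists, depend on the observations only through $(\xi_{n-1},Y_n)$.*

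*(ii) For any system, suppose that for each $y$ the gain $K(\cdot,1)$ is a $C^1$ solution of (4) with rank $d$ on a dense set. Then a continuous statistic that determines $K(\cdot,1)$ and $\hat h$ has dimension at least $r(\mu,\mathbf t)$. The rank condition is automatic if $d=m=1$ and $h$ is constant on no interval.*

**Proof.** Part (i) follows from (10). For (ii), the density $\rho_n$ is smooth and positive, and (4) reads

$$K_j\cdot\nabla\log\rho_n=-(h_j-\hat h_j)-\nabla\cdot K_j.$$

So $K$ and $\hat h$ determine $\rho_n(\cdot,1)$, which is the density of $\pi_n$. In the scalar case, $K=0$ on an interval would force $h=\hat h$ there. ■

## 4. Proof of the main theorem

Step 1 shows that (b) makes $\mathcal I$ finite-dimensional. Steps 2–4 determine its structure, and Step 5 constructs the filter.

### Step 1. From filters to operators

We let the gaps tend to zero and work with formal series. Let $\mathbb F=\mathbb R((\tau))$ be the field of formal Laurent series. A *word* is a finite sequence $\omega=((\sigma_1,y_1),\dots,(\sigma_n,y_n))$ with $\sigma_i>0$ and $y_i\in\mathbb R^m$. The series

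$$\hat\Gamma_\omega=e^{\sigma_1\tau\mathscr L}g_{y_1}\cdots e^{\sigma_n\tau\mathscr L}g_{y_n}$$

is invertible in $\mathcal D[[\tau]]$. Put $\operatorname{Ad}_\omega A=\hat\Gamma_\omega A\hat\Gamma_\omega^{-1}$. Then

$$\operatorname{Ad}_\omega=e^{\sigma_1\tau\operatorname{ad}\mathscr L}E_{y_1}\cdots e^{\sigma_n\tau\operatorname{ad}\mathscr L}E_{y_n},\qquad E_y=e^{\operatorname{ad}(y\cdot h-q)}. \tag{11}$$

Commutation with a function lowers the order, so $E_yA$ is a finite sum. Hence each $\tau$-coefficient of $\operatorname{Ad}_\omega h_j$ is polynomial in $(\sigma,y)$.

Let $\mathcal V(\omega)\subset\mathcal D((\tau))$ be the $\mathbb F$-span of $1$ and of all $\operatorname{Ad}_{\omega'}h_j$, where $\omega'$ is a nonempty initial segment of $\omega$. For a concatenation of words,

$$\mathcal V(\omega\omega')=\mathcal V(\omega)+\operatorname{Ad}_\omega\mathcal V(\omega'). \tag{12}$$

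For a probability measure $p$, let $\mathcal V_p(\omega)$ be the $\mathbb F$-space of maps $f\mapsto(p,Af)$ on $C_c^\infty$, with $A\in\mathcal V(\omega)$.

**Lemma 4.1.** *(i) For the schedule with gaps $\sigma_i\tau$ and all small real $\tau>0$, we have $r(p,\mathbf t)\ge\dim\mathcal V_p(\omega)-1$.*

*(ii) For every $\omega$ there is a finitely supported $p$ with $\dim\mathcal V_p(\omega)=\dim\mathcal V(\omega)$.*

**Proof.** (i) For $f\in C_c^\infty$, iterating Dynkin's formula gives

$$\Big\|P_sf-\sum_{i<M}\frac{s^i}{i!}\mathscr L^if\Big\|_\infty\le\frac{s^M}{M!}\|\mathscr L^Mf\|_\infty.$$

Apply this to the factors of $\Gamma_n$ from right to left. The main terms stay in $C_c^\infty$, and the remainders are acted on by bounded operators. So $\Gamma_nf$ has the uniform asymptotic expansion $\hat\Gamma_\omega f$. Likewise, its derivative in the $j$th component of $y_i$ has the expansion $(\operatorname{Ad}_{\omega'}h_j)\hat\Gamma_\omega f$, where $\omega'$ consists of the first $i$ letters.

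Choose $A_1,\dots,A_R$ among the generators of $\mathcal V(\omega)$ that give a basis of $\mathcal V_p(\omega)$. The maps $f\mapsto(p,A_i\hat\Gamma_\omega f)$ are also independent. Indeed, a relation between them extends coefficientwise to $C_c^\infty[[\tau]]$, on which $\hat\Gamma_\omega$ is bijective.

Hence $\det[(p,A_i\hat\Gamma_\omega f_j)]\ne0$ for some $f_1,\dots,f_R\in C_c^\infty$. The corresponding determinant formed from $\Gamma_n$ has a nonzero asymptotic expansion, so it is nonzero for small $\tau$. Now apply Lemma 2.1.

(ii) The subspaces $\{A\in\mathcal V(\omega):(Af)(x)=0\text{ for all }f\}$, $x\in\mathbb R^d$, have zero intersection. By finite dimensionality, finitely many points $x$ suffice. Let $p$ be uniform on these points. Test functions supported near one of them show that $(p,Af)=0$ for all $f$ only if $A=0$. ■

Call an $\mathbb F$-linear map $\ell:\mathcal D((\tau))\to\mathbb F$ *admissible* if $\ell(\mathcal D[[\tau]])\subset\tau^{-M}\mathbb R[[\tau]]$ for some $M$.

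**Lemma 4.2.** *Let $\Lambda$ be a map from $\mathcal D((\tau))$ to a product of copies of $\mathbb F$, with admissible coordinates. If a finite-dimensional $\mathbb F$-subspace $\mathcal W$ contains $\Lambda(1)$ and $\Lambda(\operatorname{Ad}_\omega h_j)$ for all $j$ and all nonempty $\omega$, then it contains $\Lambda(\mathcal I)$.*

**Proof.** The subspace $\mathcal W$ is the common kernel of a family of finite linear combinations of coordinates. So it suffices to show that an admissible $\ell$ vanishing on $1$ and on all $\operatorname{Ad}_\omega h_j$ vanishes on $\mathcal I$.

Each $\tau$-coefficient of $\ell(\operatorname{Ad}_\omega h_j)$ is a polynomial in $\sigma$ that vanishes on an open set. Comparing monomials in (11), we find that $\ell$ vanishes on all operators

$$(\operatorname{ad}\mathscr L)^{i_1}E_{y_1}\cdots(\operatorname{ad}\mathscr L)^{i_n}E_{y_n}h_j,\qquad i_1,\dots,i_n\ge0.$$

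Let $\mathcal N$ be the real span of these operators and $1$. It contains the $h_j$ and is invariant under $E_y$ and $\operatorname{ad}\mathscr L\circ E_y$. Since $E_y-1$ lowers the order, $E_y^{-1}$ and $\log E_y=\operatorname{ad}(y\cdot h-q)$ act on each operator as polynomials in $E_y$. Therefore $\mathcal N$ is invariant under $\operatorname{ad}\mathscr L$, $\operatorname{ad}q$ and $\operatorname{ad}h_j$, and so contains $\mathcal I$. ■

**Proposition 4.1.** *If $r_n<n$, then $\dim\mathcal I\le r_n+1$.*

**Proof.** Let $R_i$ be the maximum of $\dim\mathcal V(\omega)$ over words of length $i$, and call a word *regular* if it attains this maximum. By Lemma 4.1,

$$1=R_0\le R_1\le\dots\le R_n\le r_n+1\le n.$$

So $R_{i+1}=R_i$ for some $i<n$.

We claim that $R_N=R_i$ for all $N>i$. The regular words of a given length include all words off the zero set of some nonzero polynomial in $(\sigma,y)$, namely a $\tau$-coefficient of a suitable minor. Thus there is a regular word of length $N$ in which every block of $i$ consecutive letters is regular. Appending a letter to such a block does not enlarge its space $\mathcal V$. By (12), no letter after the $i$th enlarges the space of the whole word. This proves the claim.

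Take $\omega$ regular of length $i$. By (12), $\operatorname{Ad}_\omega\mathcal V(\omega')\subset\mathcal V(\omega)$ for every $\omega'$. Lemma 4.2, applied with the coordinates $A\mapsto((\operatorname{Ad}_\omega A)f)(x)$, gives $\operatorname{Ad}_\omega\mathcal I\subset\mathcal V(\omega)$. Elements of $\mathcal D$ that are independent over $\mathbb R$ are independent over $\mathbb F$. Hence $\dim\mathcal I\le R_i\le r_n+1$. ■

### Step 2. The commutators are constants

We use the following fact.

> **(S)** If $A_1,\dots,A_m\in\mathcal D$ are not all zero and their largest order is $\nu$, then $\sum_iA_i^2$ is nonzero and has order $2\nu$.

It holds because the symbol of order $2\nu$, obtained by replacing $\nabla$ with a real vector, is a sum of squares of real functions that do not all vanish.

**Proposition 4.2.** *If $\mathcal I$ is finite-dimensional, then $[\mathcal I,\mathcal I]\subset\mathbb R$. In particular (d) holds.*

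**Proof.** Let $\mathcal A$ be the associative algebra generated by $\mathcal I$. It contains $q$, and it is the increasing union of the finite-dimensional spaces spanned by products of $i$ elements of $\mathcal I$. The derivations $\operatorname{ad}\mathscr L$, $\operatorname{ad}q$ and $\operatorname{ad}h_j$ preserve each of these spaces. They therefore exponentiate to one-parameter groups of automorphisms of $\mathcal A$ that preserve $\mathcal I$. Let $G$ be the group these generate.

The span of $1$ and all $\theta(h_i)$, $\theta\in G$, is $G$-invariant. Hence it is invariant under the above derivations and equals $\mathcal I$. For each $\theta\in G$,

$$\theta(q)=\tfrac12\sum_i\theta(h_i)^2,\qquad[\theta(q),\mathcal I]=\theta[q,\mathcal I]\subset\mathcal I. \tag{13}$$

Fix $j$ and put $\delta=\operatorname{ad}h_j$. It lowers the order, so there is a largest $N\ge0$ with $\delta^N\mathcal I\ne0$. Suppose $N\ge2$. Since $\delta^{N+1}\theta(h_i)=0$, Leibniz's rule gives

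$$\delta^{2N}\theta(q)=\frac12\binom{2N}{N}\sum_i\big(\delta^N\theta(h_i)\big)^2.$$

By (13), $\delta\theta(q)\in\mathcal I$. As $2N-1\ge N+1$, the left side is zero. By (S), $\delta^N\theta(h_i)=0$ for all $\theta$ and $i$. Thus $\delta^N\mathcal I=0$, a contradiction.

We conclude that $\delta^2\mathcal I=0$. Writing $\mathcal C=[\mathcal I,\mathcal I]$, Leibniz's rule now gives

$$\sum_i[h_j,\theta(h_i)]^2=\delta^2\theta(q)\in[h_j,\mathcal I]\subset\mathcal C.$$

Since $\mathcal C$ is $G$-invariant,

$$\sum_i[\theta'(h_j),\theta(h_i)]^2\in\mathcal C\qquad\text{for all }\theta,\theta'\in G\text{ and all }j. \tag{14}$$

The commutators appearing in (14) span $\mathcal C$. If $\mathcal C\ne0$, one of them has the largest order $\nu$ occurring in $\mathcal C$. Then (S) and (14) give $2\nu\le\nu$, so $\mathcal C$ consists of functions.

By the Jacobi identity, $\mathcal C$ is invariant under $\operatorname{ad}\mathscr L$. For $c\in\mathcal C$, the operator $[\mathscr L,c]=\nabla c\cdot\nabla+(\mathscr Lc)$ is therefore a function. Hence $\nabla c=0$. ■

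Conversely, assume (d), and let $\mathcal H^2$ be the span of products of two elements of $\mathcal H$. Then $\mathbb R\mathscr L+\mathcal H^2$ is a finite-dimensional Lie algebra containing the generators of $\mathcal E$. So (d) implies (c). Clearly (c) makes $\mathcal I$ finite-dimensional, and therefore (c) and (d) are equivalent.

### Step 3. The elements of $\mathcal H$ generate rigid motions

Assume (d). Let $B=v\cdot\nabla+u\in\mathcal H$ have order at most one. We show that $v$ is a Killing field.

For a symmetric matrix field $\Sigma$, the second-order coefficient of $[B,\Sigma:\nabla^2]$ is

$$\mathsf L_v\Sigma=(v\cdot\nabla)\Sigma-Dv\,\Sigma-\Sigma\,Dv^T.$$

Since $[B,[B,\mathscr L]]$ is constant, $\mathsf L_v^2I=0$.

Fix $x$. Let $\Phi_t$ be the local flow of $v$, and put $M_t=D\Phi_t(x)$. Differentiation gives

$$\frac d{dt}\big(M_t^{-1}\Sigma(\Phi_tx)M_t^{-T}\big)=M_t^{-1}(\mathsf L_v\Sigma)(\Phi_tx)M_t^{-T}.$$

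Thus $M_t^{-1}M_t^{-T}$ has zero second derivative. With $Q=Dv(x)+Dv(x)^T$, and using $v(\Phi_tx)=M_tv(x)$, we obtain

$$M_t^{-1}M_t^{-T}=I-tQ,\qquad|v(\Phi_tx)|^2=v(x)^T(I-tQ)^{-1}v(x) \tag{15}$$

as long as the trajectory exists.

Suppose $Q\ne0$. Replacing $B$ by $-B$ if necessary, we may assume that the largest eigenvalue $\kappa$ of $Q$ is positive. By (15), the speed at time $0\le t<1/\kappa$ is at most $|v(x)|(1-\kappa t)^{-1/2}$. This is integrable, so the trajectory stays bounded and exists beyond $t=1/\kappa$. At that time $I-tQ$ is singular, which contradicts (15). So $Q=0$.

Consequently $\mathsf L_vI=0$, and $[\mathscr L,B]$ again has order at most one. By induction from the $h_j$, every element of $\mathcal H$ has order at most one and a Killing vector field. If $u\in\mathcal H$ is a function, then $[\mathscr L,u]$ has the vector field $\nabla u$, so $\nabla^2u=0$. In particular $h$ is affine.

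### Step 4. The normal form

Assume (d). Choose orthonormal coordinates $(w,z)$ in which the functions in $\mathcal H$ are spanned by $1,w_1,\dots,w_k$. The operators $[\mathscr L,w_i]=\partial_{w_i}+a_i$ have constant commutators $\partial_{w_i}a_j-\partial_{w_j}a_i$. The Poincaré lemma in $w$ therefore gives

$$(a_1,\dots,a_k)^T=Aw+\nabla_w\varphi$$

with $A$ skew-symmetric and $\varphi$ smooth on $\mathbb R^d$.

Put $\tilde{\mathscr L}=e^\varphi\mathscr Le^{-\varphi}$ and $\tilde{\mathcal H}=e^\varphi\mathcal He^{-\varphi}$. The latter contains $w_i$ and $\partial_{w_i}+(Aw)_i$, and hence $\partial_{w_i}$. From any element of $\tilde{\mathcal H}$ we can subtract a combination of the $w_i$ and $\partial_{w_i}$ so that the remainder commutes with all of them. The remainder is then an operator in $z$ alone. So $\tilde{\mathcal H}$ has a basis

$$1,\quad w_1,\dots,w_k,\quad\partial_{w_1},\dots,\partial_{w_k},\quad J_1,\dots,J_l, \tag{16}$$

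with $J_\alpha=v_\alpha(z)\cdot\nabla_z+u_\alpha(z)$. The $v_\alpha$ are commuting Killing fields. They are independent, because a function of $z$ in $\tilde{\mathcal H}$ is constant.

We have $\tilde{\mathscr L}=\frac12\Delta+Aw\cdot\nabla_w+F$, where $F$ has order at most one and contains no $w$-derivatives. Since $[\partial_{w_i},\tilde{\mathscr L}]\in\tilde{\mathcal H}$,

$$[\partial_{w_i},F]=\sum_\alpha C_{\alpha i}J_\alpha+(\text{an affine function of }w).$$

Integrating in $w$ gives (5), with $\mathscr L_z=\frac12\Delta_z+F|_{w=0}$. The operator $[\tilde{\mathscr L},J_\alpha]\in\tilde{\mathcal H}$ differs from $[\mathscr L_z,J_\alpha]$ by a linear function of $w$. Hence $[\mathscr L_z,J_\alpha]\in\tilde{\mathcal H}$, and (6) follows because it is an operator in $z$ alone. This proves (e).

Conversely, assume (e). The span of (16) contains the $h_j$, has constant commutators, and is invariant under $\operatorname{ad}\tilde{\mathscr L}$. It therefore contains $e^\varphi\mathcal He^{-\varphi}$, and (d) follows.

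Finally we bound $l$. Take a point where the values of the $v_\alpha$ have maximal rank $s\le d-k$, and suppose that $v_1,\dots,v_s$ are independent there. Nearby, any $v_\alpha$ equals $\sum_{i\le s}f_iv_i$ with smooth $f_i$. Commutativity gives $v_j\cdot\nabla f_i=0$, and the Killing equation gives

$$\sum_i\big(v_i\nabla f_i^T+\nabla f_i\,v_i^T\big)=0.$$

Applying this matrix to $v_j$ yields $\sum_i(v_i\cdot v_j)\nabla f_i=0$ for $j\le s$. So the $f_i$ are locally constant. As the fields are affine and independent, $l=s$. Thus

$$\dim\mathcal H-1=2k+l\le d+k\le2d. \tag{17}$$

### Step 5. Construction of the filter

This step uses symmetries of the heat equation, a method developed for continuous observations by Cohen de Lara (1997), among others.

Assume (d). For $B,B'\in\mathcal H$, the flows (7) are complete and $[B,B']$ is constant. Hence

$$e^Be^{B'}=e^{[B,B']/2}e^{B+B'},\qquad e^Be^{-q}=e^{-q}e^{B+[q,B]}. \tag{18}$$

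Here $[q,B]=\sum_j[h_j,B]h_j$ is a function in $\mathcal H$, so $B+[q,B]=e^{\operatorname{ad}q}B$.

Put $B(t)=e^{t\operatorname{ad}\mathscr L}B\in\mathcal H$. We claim that, as positive kernels,

$$P_te^B=e^{B(t)}P_t. \tag{19}$$

On space-time, $[\partial_t-\mathscr L,B(t)]=0$, so the flow $e^{B(t)}$ commutes with $\partial_t-\mathscr L$. Let $0\le f\in C_c^\infty$. By parabolic regularity, $\psi(t,\cdot)=e^{B(t)}P_tf$ is a nonnegative classical solution of $\partial_t\psi=\mathscr L\psi$. It is continuous up to $t=0$, where it equals $e^Bf$.

The process $\psi(t-s,X_s)$ is a nonnegative local martingale, hence a supermartingale. This gives $e^{B(t)}P_tf\ge P_te^Bf$. The same inequality for $-B$ and $e^Bf\in C_c^\infty$ is the reverse inequality. This proves (19).

By (18) and (19), for $\xi\in\mathcal H$,

$$e^\xi P_se^{-q}e^{y\cdot h}=c\,P_se^{-q}\exp\big(e^{\operatorname{ad}q}e^{-s\operatorname{ad}\mathscr L}\xi+y\cdot h\big)$$

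with a constant $c>0$. By induction, $\Gamma_n(y)=c_n\Gamma_n(0)e^{\xi_n}$, with $\xi_n$ given by (9). Constants cancel in (2). This proves (10) and shows that $r_n\le\dim\mathcal H-1$ for all $n$.

So (d) implies (a), which trivially implies (b). Steps 1 and 2 show that (b) implies (d), and Steps 2 and 4 show that (d) is equivalent to (c) and to (e). Proposition 4.1 gives $\dim\mathcal H\le\dim\mathcal I\le\sup_nr_n+1$. Together with (17), this proves (8). ■

## 5. Examples

Condition (d) is a finite test. By (8), at most $2d$ successive commutators with $\mathscr L$ are needed to span $\mathcal H$, and the test fails as soon as a non-Killing field appears.

**Example 5.1 (Full rank).** If $h$ is affine of rank $d$, then $k=d$. Condition (5) says that

$$Da-Da^T\text{ is constant},\qquad\nabla\cdot a+|a|^2\text{ is a polynomial of degree at most two}. \tag{20}$$

So this known sufficient condition (Beneš, 1981; Daum, 1986; Yau, 1994) is also necessary. For $d=1$ and nonconstant $h$, a finite-dimensional filter exists exactly when $h$ is affine and $a'+a^2$ has degree at most two.

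For the linear benchmark of Chen et al. (2022), $\mathcal H=\operatorname{span}\{1,x,\partial_x\}$. Two statistics are necessary and sufficient for general priors, in agreement with the filter of Makowski (1986).

**Example 5.2 (Dimension two).** Let $d=2$ and let $h$ be nonconstant. If $k=2$, then (20) holds. If $k=l=1$, a further gauge transformation in $z$ makes $J_1=\partial_z$. Then (6) makes $b$ and $U$ affine, and (20) holds again. The remaining case $k=1$, $l=0$ consists of the gradient drifts with

$$\nabla\cdot a+|a|^2=V_1(w)+V_2(z),$$

where $V_1$ has degree at most two and $V_2$ is arbitrary.

**Example 5.3 (An oscillator with random frequency).** Let $w\in\mathbb R$, $z\in\mathbb R^2$, $z^\perp=(-z_2,z_1)$ and

$$a(w,z)=\big(-w,\ (1-|z|^2)z+\chi(w)z^\perp\big),\qquad h=w.$$

With $J=z^\perp\cdot\nabla_z$ we have

$$[\mathscr L,w]=\partial_w-w,\qquad[\mathscr L,\partial_w]=\partial_w-\chi'(w)J,\qquad[\mathscr L,J]=0.$$

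For $\chi(w)=w$ there is an exact filter of dimension three, although (20) fails. This resembles the rotational models of Lo and Willsky (1975).

If $\chi$ is not affine, then $r_n=n$ for all $n$. Nevertheless, take a Gaussian prior for $w$ and an independent rotation-invariant prior for $z$. The posterior is then a Kalman posterior times a fixed measure. So the quantifier over priors in Theorem 3.1 cannot be dropped.

**Example 5.4 (Mechanical systems).** Let $a=(x_2,f(x_1,x_2))$ and $h=x_1$. Then

$$(\operatorname{ad}\mathscr L)^2h=(1-\partial_1f)\partial_2+f.$$

Its vector field is Killing only if $\partial_1f$ is constant. Hence $r_n=n$ for the noisy pendulum, Duffing and van der Pol systems with observed position.

## 6. Conclusion

We have classified the continuous-discrete systems (1) that have a filter of bounded dimension for all priors and schedules. They are the systems (5)–(6), and their minimal filter is a linear recursion of dimension at most $2d$. For every other system, $n$ observations require at least $n$ statistics in the worst case. For a non-affine sensor, no choice of prior gives a bounded dimension.

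Theorems 3.1 and 3.2 use the freedom to vary the observation times. For one fixed sampling interval, we have proved a lower bound only for bounded sensors and Lipschitz drifts. The argument also does not settle Brockett's problem for continuous observations with a fixed noise level, where $q$ is not a separate generator.

## Appendices

### Appendix 1. Proof of Theorem 3.2

Suppose that $r(\mu,\mathbf t)\le r$ for one prior $\mu$ and all schedules. We show that $h$ is affine. Let $\mathcal U$ be the space of functions in $\mathcal I$.

**The space $\mathcal U$ is finite-dimensional.** The measure $p=\mu P_1$ has full support. Shifting schedules by one time unit gives $r(p,\mathbf t)\le r$. By Lemma 4.1(i), there is a word $\omega$ for which $\dim\mathcal V_p(\omega)$ is maximal, and this dimension is at most $r+1$.

Then $\mathcal V_p(\omega\omega')=\mathcal V_p(\omega)$ for every $\omega'$. By (12) and Lemma 4.2, the map $f\mapsto(p,(\operatorname{Ad}_\omega A)f)$ lies in $\mathcal V_p(\omega)$ for every $A\in\mathcal I$. For $A=u\in\mathcal U$, its constant term in $\tau$ is $f\mapsto(p,uf)$. Independent functions $u$ give independent constant terms, and hence maps that are independent over $\mathbb F$. So $\dim\mathcal U\le r+1$.

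For $u,u'\in\mathcal U$ we have

$$\nabla u\cdot\nabla u'=[[\mathscr L,u],u']\in\mathcal U,\qquad\nabla u\cdot\nabla q=[[\mathscr L,u],q]\in\mathcal U. \tag{A1}$$

The use of the first identity goes back to Ocone (1981), who showed that functions in a finite-dimensional estimation algebra are polynomials of degree at most two. Here only $\mathcal U$ is known to be finite-dimensional, and we argue directly.

**Elements of $\mathcal U$ grow at most quadratically.** By (A1), the Hamilton–Jacobi equation

$$\partial_tu=-\tfrac12|\nabla u|^2,\qquad u(0)=u_0\in\mathcal U,$$

is an ordinary differential equation in $\mathcal U$. Let $(T_-,T_+)$ be its maximal interval of existence. The characteristics $\dot x=\nabla u(t,x)$ satisfy $\ddot x=0$, so they are straight lines defined on this whole interval. Thus

$$\nabla u\big(t,x+t\nabla u_0(x)\big)=\nabla u_0(x).$$

Differentiating in $x$ gives $\nabla^2u\,(I+t\nabla^2u_0)=\nabla^2u_0$. A vector in the kernel of $I+t\nabla^2u_0$ is then also in the kernel of $\nabla^2u_0$, so it is zero. Therefore

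$$I+t\nabla^2u_0(x)\text{ is invertible for all }x\text{ and all }t\in(T_-,T_+). \tag{A2}$$

It follows that $\nabla^2u_0$ is bounded and $|u_0|\le C(1+|x|^2)$.

**The sensor is affine.** Applying this bound to $\nabla h_j\cdot\nabla q\in\mathcal U$ gives

$$|\nabla q|^2=\sum_jh_j\,\nabla h_j\cdot\nabla q\le Cq^{1/2}(1+|x|^2).$$

Hence $|\nabla(1+q)^{3/4}|\le C(1+|x|)$, and so $|h|\le C(1+|x|)^{4/3}$.

Take $u_0=\pm h_j$ and suppose $T_+<\infty$. Along a characteristic, $\frac d{dt}u=\frac12|\dot x|^2$. Following the characteristic through $(t,x)$ back to time zero, we obtain, for $0<t<T_+$,

$$u_0(x)\ge u(t,x)\ge\inf_{x'}\Big(u_0(x')+\frac{|x-x'|^2}{2T_+}\Big)>-\infty.$$

So $u(t)$ is pointwise bounded, and hence bounded in the finite-dimensional space $\mathcal U$. This contradicts the maximality of $T_+$. Thus $T_+=\infty$, and (A2) gives $\pm\nabla^2h_j\succeq0$. Therefore $h$ is affine. ■

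### Appendix 2. Proof of Theorem 3.3

Write $\|\cdot\|$ for the norm of $L^2(\mathbb R^d)$ and $P_s^*$ for the forward semigroup on densities. The following lemma is a version of the logarithmic convexity estimate of Agmon and Nirenberg (1967).

**Lemma A.1.** *Let $a$ be globally Lipschitz and $s>0$. Then $P_s^*$ maps probability measures into $L^2$, and it is bounded and injective on $L^2$. For real $f\ne0$ and $u=P_s^*f$,*

$$\|\nabla u\|^2\le C\|u\|^2\Big(1+\log^+\frac{\|f\|}{\|u\|}\Big). \tag{A3}$$

**Proof.** First let $a$ and $f$ be smooth and compactly supported. Constants will depend only on $s$, $d$ and the Lipschitz constant of $a$. Put

$$u(t)=P_t^*f,\qquad E=\|u\|^2,\qquad N=\|\nabla u\|^2/E,\qquad\zeta=\Delta u+Nu.$$

Integration by parts gives

$$\dot E=-NE+O(E),\qquad\langle\Delta u,a\cdot\nabla u\rangle=O(NE),\qquad\|\zeta\|^2=\|\Delta u\|^2-N^2E.$$

The first relation gives boundedness on $L^2$. With Nash's inequality it also gives $\|u(s)\|\le C\|f\|_{L^1}$. The three relations together give, as long as $E>0$,

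$$E\dot N=-\|\zeta\|^2+2\langle\zeta,(\nabla\cdot a)u\rangle+O(NE)\le CE(1+N).$$

So $1+N(t')\le C(1+N(t))$ for $t\le t'\le s$. Integrating $-\frac d{dt}\log E=N+O(1)$ over $[0,s]$ yields both (A3) and

$$\|P_s^*f\|\ge\|f\|\exp\big(-C(1+\|\nabla f\|^2/\|f\|^2)\big). \tag{A4}$$

For general $a$, multiply it by a smooth cutoff at scale $R$. The Lipschitz constants stay bounded as $R\to\infty$. The solutions converge in $L^1$, because the diffusions agree until they leave a large ball. They are uniformly bounded in $L^\infty$, so they converge in $L^2$. The estimates pass to the limit.

By approximation, the $L^1$–$L^2$ bound extends to measures, (A3) to $f\in L^2$, and (A4) to $f\in H^1$. Finally, if $f\ne0$, then $P_\varepsilon^*f\ne0$ for small $\varepsilon$, and it lies in $H^1$ by (A3). Applying (A4) to it shows that $P_s^*f\ne0$. ■

**Proof of Theorem 3.3.** We may assume that $h_1$ is nonconstant. For $y=(y_1,\dots,y_{n-1})$, let $p_n(y)$ be the density of $\mu\Gamma_{n-1}(y)P_{s_n}$. With $s=s_n/2$ we have $p_n(y)=P_s^*f(y)$, where $f$ is an entire $L^2$-valued function of $y$.

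Let $Q_n$ be the largest dimension, over real $y$, of the span of $p_n$ and its first derivatives in $y$. Let $Q_n'$ be the corresponding number when the functions $h_jp_n$ are added. Lemma 2.1 gives $r(\mu,\mathbf t)\ge Q_n'-1$, and injectivity of the semigroup gives $Q_{n+1}=Q_n'$. Since $Q_1=1$, it suffices to show that $Q_n'>Q_n$ for every $n$.

Suppose $Q_n'=Q_n$, and let $y^0$ attain $Q_n$. Near $y^0$,

$$h_1p_n=c_0(y)p_n+\sum_{i\ge1}c_i(y)\,\partial_ip_n,$$

where $\partial_i$ are the partial derivatives in $y$. The coefficients can be chosen real-analytic by Cramer's rule, and the identity extends to a complex neighbourhood of $y^0$.

For complex $|\theta|\le\delta$ with $\delta$ small, solve

$$\dot y=(c_i(y))_{i\ge1},\qquad\dot\gamma=c_0(y)\gamma,\qquad y(0)=y^0,\quad\gamma(0)=1.$$

The function $F(\theta)=\gamma(\theta)p_n(y(\theta))$ satisfies $\dot F=h_1F$. With $p=p_n(y^0)$, this means

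$$e^{\theta h_1}p=P_s^*\big(\gamma(\theta)f(y(\theta))\big).$$

By Cauchy's estimate, $h_1^ip=P_s^*f_i$ with real $f_i$ and $\|f_i\|\le C\,i!\,\delta^{-i}$.

Now let $\beta\to\infty$. Since $h_1$ is bounded, there is a Taylor polynomial $T_\beta$ of the cosine, of degree at most $C\beta$, such that $T_\beta-\cos$ and its derivative are $o(1)$ on the range of $\beta h_1$. The function $u_\beta=T_\beta(\beta h_1)p$ is bounded in $L^2$. It is the image under $P_s^*$ of a function of norm at most $e^{C\beta\log\beta}$. By (A3),

$$\|\nabla u_\beta\|^2\le C\beta\log\beta.$$

On the other hand, $p$ is smooth and positive. On a closed ball where $\nabla h_1\ne0$,

$$\nabla u_\beta=-\beta\big(\sin(\beta h_1)\,p\,\nabla h_1+o(1)\big).$$

The Riemann–Lebesgue lemma gives $\|\nabla u_\beta\|^2\ge c\beta^2$ for large $\beta$, with $c>0$. This contradiction completes the proof. ■
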